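# Neural Constrained Combinatorial Bandits with Team Rewards: The Exact Value of Per-Arm Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated learning and crowdsourcing, a platform selects exactly $M$ of $N$ arms per round under anytime budget and fairness constraints. The team's reward has diminishing returns, so an arm has no reward of its own. It has only a *credit*, such as its leave-one-out, Banzhaf or Shapley value. We determine what fraction of the optimal reward can be learned from such feedback. For every $M$ and every linear anonymous credit rule, the answer is the value $\alpha^*$ of an explicit linear program. A primal-dual algorithm (*Swap-PD*), built on any online regression oracle, attains $\alpha^*$-regret of order $\sqrt{NT}$ and zero constraint violation after a burn-in. At any larger ratio, every algorithm suffers linear regret for order $N^2$ rounds. For the standard rules we prove that a constant improvement takes exponentially many rounds. As $M$ grows, the thresholds are $1/2$ for leave-one-out values, $5/9$ for noisy Banzhaf values and $3/5$ for Shapley values. One suitably weighted credit per arm reaches $1-1/e$.**

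## I. Introduction

Combinatorial contextual bandits describe platforms that repeatedly choose a group of clients or workers from side information. Wang, Bian, Liu and Shao [1] brought neural function approximation and anytime cumulative constraints into this model. Their agent selects exactly $M$ arms, sees one reward per selected arm, and earns the sum. They leave non-additive compound rewards open [1, footnote 3].

Their motivating applications are non-additive. Two clients with similar data improve a model by less than the sum of their separate contributions, and two nearby workers cover overlapping areas. The usual model for this is a monotone submodular reward, with the greedy ratio $1-1/e$ as the usual target [2]. Greedy selection, however, evaluates small teams, and the agent of [1] can never field one. Whatever it learns about small teams must come from the credits given to members of a full team. Common credits include Shapley values [3] and Banzhaf values [4].

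We therefore ask: *"Given a rule for assigning credit, what fraction of the optimal constrained reward can be learned?"* Table I shows that the answer depends on the rule. Our main contributions are as follows:

- **Modeling.** We allow monotone submodular team rewards and every feedback rule that is linear in the values of sub-teams and treats teammates symmetrically.
- **Algorithm Design.** Swap-PD combines the observed credits into one score, with weights given by linear programming duality. It selects teams by a random walk of swaps, priced by virtual queues.
- **Theoretical Analysis.** We identify the exact threshold $\alpha^*$ for every rule and every $M$. It is attained with square-root regret and eventually zero violation (Theorems 1 and 2). It cannot be exceeded within $o(N^2)$ rounds, even without contexts, costs or noise (Theorem 3).
- **Applications.** We evaluate the thresholds of the standard rules (Corollary 1) and strengthen their lower bounds to exponential horizons (Theorem 4).

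TABLE I
LEARNABLE FRACTION OF THE OPTIMAL REWARD.

| Feedback besides the team reward | Threshold $\alpha^*$ | Best ratio with polynomial regret, large $M$ |
|---|---|---|
| None | $M/(2M-1)$ | $1/2$ (known [5], [6]) |
| Solo or leave-one-out values | $(M+1)/(2M)$ | $1/2$ |
| Banzhaf values | at least $5/9$ | $5/9$ † |
| Shapley values | $3M/(5M-2)$ | $3/5$ |
| Geometric semivalues | $1-(1-1/M)^M$ | $1-1/e$ |

Superscript †: this lower bound uses noisy observations. The others hold for exact observations.

**Main Notations.** Let $[k]=\{1,\dots,k\}$ and $[\cdot]^+=\max\{\cdot,0\}$. Let $\|\cdot\|$ be the Euclidean norm and $\mathbf e_k$ the $k$th unit vector of $\mathbb R^M$. We write $A+j$ and $A-j$ for adding and removing an element, and $f(j|A)=f(A+j)-f(A)$. Let $\bar f_k(A)$ be the average of $f$ over the $k$-subsets of $A$.

## II. Related Works

**Neural and Constrained Bandits.** Work [7] treats neural combinatorial bandits whose reward is a known function of observed arm scores. Work [8] obtains optimal regret for additive rewards with general function classes. Works [9], [10] combine regression oracles with long-term constraints. Our queue and its tightening follow [1], [11], and we claim no novelty for that component.

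**Submodular Bandits.** The ratio $1-1/e$ is attainable when ordered marginal gains are observed [12] or smaller sets may be played [5], [13]. With team rewards alone, Foster and Rakhlin [5] obtain square-root regret at ratio $1/2$ by inverse gap weighting over swaps. We build on that idea. Exponential lower bounds for feasible queries, including queries of a single size, appear in [6], so we do not claim the limit in the first row of Table I. These works do not determine the value of per-arm credits.

**Local Search and Credit Assignment.** The ratio $M/(2M-1)$ for swaps is from [2]. Potentials built from sub-team values are due to Filmus and Ward [14], and our geometric rule is an analogue of their potential. Linear terms were added in [15], and ratios of the form $1-(1+1/m)^{-m}$ occur in [16]. Related ideas in game theory are the Shapley potential [17], utility design [18] and smoothness [19]. Our lower bounds use the hidden-set scheme of Nemhauser and Wolsey [20].

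In these works the designer may choose the potential. Here the feedback restricts that choice, and the converse must cover all learning algorithms. Limitations of ranking data by Shapley values are studied in [21].

## III. System Model & Problem Formulation

**Contexts and Teams.** In each round $t\le T$ the agent observes an i.i.d. context $c(t)$. It selects a *team* $S(t)\subseteq[N]$, meaning a set of exactly $M\ge2$ arms.

**Rewards & Costs.** The mean reward $f(c,\cdot)$ is unknown, monotone and submodular, with $f(c,\emptyset)=0$ and $f(c,\{j\})\le1$. We omit $c$ when it is fixed.

Each selected arm reveals a cost vector $U(t,j)$, with one coordinate per constraint. It satisfies $\|U(t,j)\|\le1$ and has unknown conditional mean $u(c(t),j)$. Put $u(c,S)=\sum_{j\in S}u(c,j)$. The budget vector $b$ satisfies $\|b\|\le M$. Fairness constraints are expressed by negative costs and budgets.

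**Credit Feedback.** For $p\in\mathbb R^M$ let $P_p(S)=\sum_{k=1}^M p_k\bar f_k(S)$. A *credit* is a function
$$\phi(S,j)=P_p(S)-\sum_{k=1}^{M-1}p'_k\bar f_k(S-j),\qquad j\in S, \tag{1}$$
where we set $p'_M=0$. This form covers every linear function of $(f(A))_{A\subseteq S}$ whose coefficients depend only on $|A|$ and on whether $j\in A$.

A *feedback rule* is a finite list of credits that includes the team reward, given by $p=\mathbf e_M$ and $p'=0$. The agent sees bounded, conditionally unbiased observations of every listed credit for every $j\in S(t)$. Let $\mathcal W$ be the span of all vectors $p$ and $p'$ in the list.

For a probability vector $w$ on $[M]$, the *semivalue* of $j$ is $\sum_kw_k\mathbb E f(j|A_{k-1})$, where $A_{k-1}$ is a uniform $(k-1)$-subset of $S-j$. It is a credit with
$$p_k=Mw_k/k,\qquad p'_k=(M-k)w_k/k+w_{k+1}\quad(k<M),\qquad p_M=w_M. \tag{2}$$
The semivalues in Table I are:

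- Solo: $w=\mathbf e_1$.
- Leave-one-out: $w=\mathbf e_M$.
- Shapley: $w_k=1/M$.
- Banzhaf: $w_k=2^{1-M}\binom{M-1}{k-1}$.
- Geometric: $w_k\propto(1-1/M)^{M-k}$.

**Problem Formulation.** A policy $\sigma$ maps contexts to distributions over teams. Let $f(\sigma)$ and $u(\sigma)$ be its expected reward and cost, and let $\mathrm{OPT}=\sup\{f(\sigma):u(\sigma)\le b\}$. For every $\tau\le T$ we measure the $\alpha$-regret and the violation:
$$\mathcal R_\alpha(\tau)=\alpha\tau\,\mathrm{OPT}-\mathbb E\sum_{t\le\tau}f(c(t),S(t)),$$
$$\mathcal V(\tau)=\max_i\Big[\mathbb E\sum_{t\le\tau}\big(u_i(c(t),S(t))-b_i\big)\Big]^+.$$

## IV. Algorithm Design

We first derive the score that the agent should learn, and then state **Algorithm 1**.

### A. Duality-Based Score Construction

**Definition 1** (Profile)**.** A *profile* consists of a number $z\ge0$ and sequences $(g_k)_{k=0}^M$ and $(o_k)_{k=0}^M$ such that:

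1. $g_0=0$, and both $g$ and $g+o$ are nondecreasing and concave;
2. $o$ is nonnegative and nonincreasing;
3. $z\le g_k+Mo_k$ for all $k$.

Put $\Delta_k=g_{k-1}+o_{k-1}-g_k$ and $D_p=\sum_{k=1}^M kp_k\Delta_k$.

Think of $z$ as the value of a better team, $g_k$ as the value of $k$ current members, and $o_k$ as the gain from adding one member of the better team to them.

**Definition 2** (Threshold)**.**
$$\alpha^*=\min\{g_M:\ (1,g,o)\text{ is a profile and }D_p=0\text{ for all }p\in\mathcal W\}. \tag{3}$$

This linear program has $O(M)$ variables. The point $g_k=k/M$, $o_k=1/M$ is feasible, so the minimum is attained and lies in $[0,1]$.

Call $(\alpha,p)\in[0,1]\times\mathcal W$ a *certificate* if every profile satisfies
$$\alpha z\le g_M+D_p. \tag{4}$$
Every certificate has $\alpha\le\alpha^*$. A certificate with $\alpha=\alpha^*$ exists: profiles form a polyhedral cone, and dualizing the equations $z=1$ and $D_p=0$ in (3) gives (4) by strong duality.

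The next lemma shows that the program loses nothing, even when the two teams overlap.

**Lemma 1** (Exchange Inequality)**.** *Let $S,O$ be teams. For $i\in S$, let $\pi(i)=i$ if $i\in O$, and let $\pi(i)$ be uniform on $O\setminus S$ otherwise. Every certificate satisfies*
$$\alpha f(O)\le f(S)+\sum_{i\in S}\mathbb E\big[P_p(S-i+\pi(i))-P_p(S)\big]. \tag{5}$$

*Proof.* The case $S=O$ is trivial, so assume $S\ne O$. Set $z=f(O)$ and $g_k=\bar f_k(S)$. Let $i$ be uniform on $S$. For $k<M$, set $o_k=\mathbb E f(\pi(i)|A)$, where $A$ is a uniform $k$-subset of $S-i$. Set $o_M=\mathbb E f(\pi(i)|S)$.

A swap affects a fraction $k/M$ of the $k$-subsets. Hence
$$\sum_{i\in S}\mathbb E\big[\bar f_k(S-i+\pi(i))-\bar f_k(S)\big]=k\Delta_k,$$
and the sum in (5) equals $D_p$. It remains to show that $(z,g,o)$ is a profile. Condition 2 follows from monotonicity and submodularity.

*Condition 1.* The average of a monotone submodular function over the $k$-subsets of a fixed set is nondecreasing and concave in $k$. Applied to $f$ and to $A\mapsto f(A+\pi(i))$, this handles $g$, and also $g+o$ up to index $M-1$. The last two increments of $g+o$ are, in order,
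$$\frac1{M(M-1)}\sum_{l\in S}\sum_{i\in S-l}\mathbb E f\big(l\,|\,S-i-l+\pi(i)\big),\qquad \frac1M\sum_{l\in S\setminus O}\mathbb E f(l\,|\,S-l+j),$$
where $j$ is uniform on $O\setminus S$. For $l\in S\setminus O$, each of the $M-1$ inner terms on the left is at least $\mathbb Ef(l|S-l+j)$ by submodularity. All other terms are nonnegative. So the last increment lies between zero and the preceding one.

*Condition 3.* We use $f(O)\le f(A)+\sum_{j\in O}f(j|A)$. Taking $A=S$ settles $k=M$.

Fix $k<M$, and let $\mathbb E_i$ average over the $k$-subsets $A$ of $S-i$. For $i\in S\setminus O$ and $l\in S\cap O$, put
$$\eta_{il}=\mathbb E_l\big[\mathbb 1\{i\in A\}f(l|A)\big]\ge0.$$
Coupling the two averages by exchanging $i$ and $l$ gives
$$\mathbb E_if(l|A)=\mathbb E_lf(l|A)-\eta_{il},\qquad \mathbb E_if(A)\le\mathbb E_lf(A)+\eta_{il}.$$
Let $a$ and $\eta$ be the averages over $i\in S\setminus O$ of $\mathbb E_if(A)$ and $\sum_l\eta_{il}$, respectively. Averaging the bound on $f(O)$ and using the first relation gives $z\le a+Mo_k-\eta$. The second relation gives
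$$Mg_k=\sum_{i\in S}\mathbb E_if(A)\ge Ma-\eta.$$
Therefore $z\le g_k+Mo_k-(1-1/M)\eta\le g_k+Mo_k$. ∎

**Observable Score.** For every $p\in\mathcal W$, some linear combination of the team's credits has the form
$$\psi(c,S,j)=P_p(c,S)-(\text{a function of }c\text{ and }S-j). \tag{6}$$
Indeed, the credit (1) has this form for its own vector $p$. Its average over $j\in S$ equals $P_{p-p'}(S)$. The vectors $p$ and $p-p'$ together span $\mathcal W$.

Fix a certificate and its score $\psi$. The same combination of observations gives an unbiased label $Y(t,j)$. Let $\kappa\ge1$ bound $|Y(t,j)|$. It depends only on the rule, the certificate and the range of the observations.

### B. The Swap-Based Primal-Dual Algorithm

**Primal Variable Estimation.** An online regression oracle, such as a neural network, supplies predictions $\hat\psi_t(c,S,j)$ and $\hat u_t(c,j)$. The predictions need not come from any submodular function. Define
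$$\mathrm{err}_t(S,j)=\frac{(\hat\psi_t-\psi)(c(t),S,j)^2}{\kappa^2}+\|(\hat u_t-u)(c(t),j)\|^2.$$

**Assumption 1** (Regression)**.** When trained on one adaptively chosen example $(c(t),S(t),j(t))$ per round, the oracle satisfies $\mathbb E\sum_{t\le T}\mathrm{err}_t(S(t),j(t))\le\mathcal E$ for a known $\mathcal E\ge1$.

If $(f,u)$ lies in a finite class $\mathcal H$, exponential weights gives $\mathcal E=O(\log|\mathcal H|)$ [22, Ch. 3]. If $(\psi/\kappa,u)$ is realized by a network with $d$ bounded weights that is Lipschitz in those weights, discretization gives $\mathcal E=\widetilde O(d)$. These bounds are statistical. Our algorithm is efficient whenever its oracle is.

**Assumption 2** (Slater's Condition)**.** Some policy $\sigma_0$ has $u(\sigma_0)\le b-\delta\mathbf 1$ for a known $\delta\in(0,1]$.

**Parameter Setup.** Let $\Gamma=M\sqrt{N\mathcal E}$ and $\Lambda=\max\{\kappa,2M/\delta\}$. Set
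$$V_t=\frac{M\sqrt t}{\Lambda},\quad \epsilon_t=\min\Big\{\frac\delta2,\frac{9\Gamma}{\sqrt t}\Big\},\quad \gamma_t=2\sqrt{\frac{Nt}{\mathcal E}},\quad H_t=\lceil6M\sqrt t\rceil.$$

**Swap Selection.** We use inverse gap weighting [23], [24]. Given estimates $\hat I(j)$ for $n$ candidates with maximizer $j^\circ$, it draws each $j\ne j^\circ$ with probability $1/(n+\gamma(\hat I(j^\circ)-\hat I(j)))$, and draws $j^\circ$ otherwise. By [24, Lemma 3], every vector $I$ and every candidate $j^*$ satisfy
$$\mathbb E[I(j^*)-I(j)]\le\frac{2n}\gamma+\frac\gamma4\mathbb E\big(\hat I(j)-I(j)\big)^2. \tag{7}$$

---

**Algorithm 1: The Swap-Based Primal-Dual (Swap-PD) Algorithm**

**Initialization:** Fix a certificate $(\alpha,p)$ and set $Q(1)=0$.

**for** $t=1,\dots,T$ **do**

1. **Observation:** Obtain $c(t)$. Set $\lambda_t=Q(t)/\max\{V_t,\|Q(t)\|/\Lambda\}$.
2. **Swap Walk:** Start from any team $S_0$. For $m=1,\dots,H_t$, delete a uniform member of $S_{m-1}$ to obtain $A$. Draw $j_m\in[N]\setminus A$ by inverse gap weighting with parameter $\gamma_t$ and estimates
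$$\hat I(j)=\big(\hat\psi_t(c(t),A+j,j)-\langle\lambda_t,\hat u_t(c(t),j)\rangle\big)/\Lambda.$$
Set $S_m=A+j_m$. The walk uses predictions only.
3. **Selection:** Draw $m$ uniformly from $[H_t]$. Play $S(t)=S_m$ and set $j(t)=j_m$.
4. **Primal Update:** Train the oracle on $Y(t,j(t))$ and $U(t,j(t))$.
5. **Dual Update:** Set $Q(t+1)=[Q(t)+X_t]^+$, where $X_t=\sum_{j\in S(t)}U(t,j)-b+\epsilon_t\mathbf 1$.

**end for**

---

**Remark 1** (Role of the Walk)**.** A swap that barely changes $P_p$ can still lose much reward, so exploring around a local maximum of $P_p$ can be costly. Along the walk, (5) applies at every visited team and the changes in potential telescope. This allows exploration without any loss in the ratio.

## V. Theoretical Analysis

### A. Main Theorems

Let $\mathbb E_t$ denote expectation given the history before round $t$.

**Lemma 2** (One Round)**.** *Under Assumption 1, there are variables $\zeta_t\ge0$ with $\mathbb E\sum_{t\le\tau}\zeta_t\le5\Gamma\sqrt\tau$ such that every policy $\sigma$ satisfies*
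$$\alpha f(\sigma)-\mathbb E_tf(c(t),S(t))+\big\langle\lambda_t,\mathbb E_tu(c(t),S(t))-u(\sigma)\big\rangle\le\Lambda\zeta_t. \tag{8}$$

*Proof.* Condition also on $c(t)$, and fix a team $O$. Put
$$G(S)=f(S)-\langle\lambda_t,u(S)\rangle,\qquad \Psi(S)=P_p(S)-\langle\lambda_t,u(S)\rangle,$$
and $\theta=\alpha f(O)-\langle\lambda_t,u(O)\rangle$. Costs are additive, so Lemma 1 gives
$$\theta-G(S)\le\sum_{i\in S}\mathbb E\big[\Psi(S-i+\pi(i))-\Psi(S)\big].$$

Let $I(j)$ be $\hat I(j)$ with the true functions in place of the predictions. By (6), $\Lambda I(j)-\Psi(A+j)$ does not depend on $j$. Since $\kappa,\|\lambda_t\|\le\Lambda$, we also have $(\hat I(j)-I(j))^2\le2\,\mathrm{err}_t(A+j,j)$. Apply (7) with $j^*=\pi(i)$, where $i$ is the deleted arm:
$$\theta-\mathbb EG(S_{m-1})\le M\,\mathbb E[\Psi(S_m)-\Psi(S_{m-1})]+M\Lambda\Big(\frac{2N}{\gamma_t}+\frac{\gamma_t}2\mathbb E\,\mathrm{err}_t(S_m,j_m)\Big).$$

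Subtract $\mathbb E[G(S_m)-G(S_{m-1})]$ from both sides and average over $m$. The increments of $M\Psi-G$ telescope. One swap changes $\Psi$ by at most $4\Lambda$ and $G$ by at most $3\Lambda$, and any two teams are at most $M$ swaps apart. So the telescoped term is at most $6M^2\Lambda/H_t\le M\Lambda/\sqrt t$.

Averaging over $c(t)$ and $O\sim\sigma(c(t))$ proves (8) with
$$\zeta_t=2M\sqrt{N\mathcal E/t}+M\sqrt{Nt/\mathcal E}\;\mathbb E_t\,\mathrm{err}_t(S(t),j(t)).$$
Assumption 1 bounds the expected sum by $4\Gamma\sqrt\tau+\Gamma\sqrt\tau$. ∎

**Theorem 1** (Regret Bound)**.** *Under Assumptions 1 and 2, Swap-PD with any certificate $(\alpha,p)$ satisfies*
$$\mathcal R_\alpha(\tau)\le23\,\Lambda M\sqrt{N\mathcal E\tau}\qquad\text{for all }\tau\le T.$$
*In particular, this bound is attained at $\alpha=\alpha^*$.*

*Proof.* Assumption 2 gives $\|\delta\mathbf 1\|\le\|b-u(\sigma_0)\|\le2M$, so $\|X_t\|\le3M$. For $a\ge0$ and $s,\rho>0$, define
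$$L_{a,s,\rho}(Q)=\max_{\|w\|\le\rho}\Big\{\langle w,Q\rangle-a\|w\|-\frac s2\|w\|^2\Big\}.$$
This function is nonnegative, vanishes at zero, and is a nondecreasing function of $\|Q\|$. It is $1/s$-smooth, being the conjugate of an $s$-strongly convex function. Hence
$$L(Q(t+1))\le L(Q(t))+\langle\nabla L(Q(t)),X_t\rangle+\frac{9M^2}{2s}. \tag{9}$$

For $(a,s,\rho)=(0,V_t,\Lambda)$, the gradient at $Q(t)$ is $\lambda_t$. Since $L$ is nonincreasing in $s$ and $V_t$ increases, summing (9) gives
$$\sum_{t\le\tau}\langle\lambda_t,X_t\rangle\ge-9M\Lambda\sqrt\tau.$$

For a feasible policy $\sigma$, let $\sigma_t=(1-\epsilon_t/\delta)\sigma+(\epsilon_t/\delta)\sigma_0$. Then $u(\sigma_t)\le b-\epsilon_t\mathbf 1$ and $f(\sigma_t)\ge f(\sigma)-M\epsilon_t/\delta$. Applying (8) to $\sigma_t$ gives
$$\alpha f(\sigma)-\mathbb E_tf(c(t),S(t))\le\Lambda\zeta_t-\mathbb E_t\langle\lambda_t,X_t\rangle+M\epsilon_t/\delta.$$
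The expected sums of the three terms are at most $5$, $9$ and $9$ times $\Lambda\Gamma\sqrt\tau$. Take the supremum over $\sigma$. ∎

**Theorem 2** (Zero Constraint Violation)**.** *Under the same assumptions,*
$$\mathcal V(\tau)\le\big[9\Gamma\sqrt\tau-\delta\tau/2\big]^+.$$
*Thus $\mathcal V(\tau)=O(M^2N\mathcal E/\delta)$ in every round, and $\mathcal V(\tau)=0$ once $\tau\ge324M^2N\mathcal E/\delta^2$.*

*Proof.* Use (9) with $(a,s,\rho)=(M\sqrt\tau,3M\sqrt\tau,1)$. Suppose $\nabla L(Q(t))\ne0$ for some $t\le\tau$. Then $\|Q(t)\|>\Lambda V_t$, so $\|\lambda_t\|=\Lambda$, and the gradient is $\lambda_t/\Lambda$ times a number in $[0,1]$. Applying (8) to $\sigma_0$ gives
$$\mathbb E_t\langle\lambda_t,X_t\rangle\le\Lambda\zeta_t+M-\delta\Lambda/2\le\Lambda\zeta_t.$$
So in every round the gradient term in (9) has conditional mean at most $\zeta_t$. Since $\|Q\|\le L(Q)+a+s/2$, summing yields
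$$\mathbb E\|Q(\tau+1)\|\le(5\Gamma+4M)\sqrt\tau\le9\Gamma\sqrt\tau.$$
Finally, $\sum_{t\le\tau}X_t\le Q(\tau+1)$ coordinatewise, and $\sum_{t\le\tau}\epsilon_t\ge\tau\epsilon_\tau=\min\{\delta\tau/2,9\Gamma\sqrt\tau\}$. ∎

We turn to the converse. All hard instances have one context, zero costs and $b=1$, and are indexed by a hidden team $O$.

Call an array $h(x,y)$ *regular* if its first differences are nonnegative and its second differences, including the mixed one, are nonpositive. If $h$ is regular on $\{0,\dots,M\}^2$, then
$$f_O(A)=h\big(|A\cap O|,\min\{|A\setminus O|,M\}\big) \tag{10}$$
is monotone and submodular.

**Lemma 3** (Extension)**.** *Let $1\le q<M$ and let $h$ be regular on $\{0,\dots,q\}\times\{0,\dots,M\}$. Suppose that for all $y$,*
$$h(q,y)\le Z\le h(q,y)+(M-q)\big(h(q,y)-h(q-1,y)\big).$$
*Then $h$ extends to a regular array on $\{0,\dots,M\}^2$ with $h(M,\cdot)=Z$.*

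*Proof.* For $x\ge q$ put $h(x,y)=Z-\frac{M-x}{M-q}(Z-h(q,y))$. The new $x$-differences equal $(Z-h(q,y))/(M-q)$. They are nonnegative, nonincreasing in $y$, and no larger than the last old $x$-difference. The new $y$-differences are nonnegative multiples of those at $x=q$. ∎

**Lemma 4** (Hiding)**.** *Let each $f_O$ take values in $[0,1]$. Suppose that every team with $|S\cap O|\le q$ has reward $v$, and that its feedback is within total variation $\xi$ of a reference law that does not depend on $O$. Then for every algorithm and every $T$, some $O$ satisfies*
$$\mathcal R_\alpha(T)\ge T\big(\alpha\,\mathrm{OPT}-v-T(\beta_q+\xi)\big),\qquad \beta_q=\binom M{q+1}\Big(\frac MN\Big)^{q+1}.$$

*Proof.* Draw $O$ uniformly and run the algorithm on the reference feedback. The teams of this run are independent of $O$, so each meets $O$ in more than $q$ arms with probability at most $\beta_q$. Couple this run with the real one. Except with probability $T(\beta_q+\xi)$, the runs agree and every reward is $v$. ∎

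**Theorem 3** (Exact Threshold)**.** *Fix any feedback rule and any $\alpha>\alpha^*$. For every algorithm and every $T\le(\alpha-\alpha^*)N^2/M^4$, some instance with noiseless feedback has*
$$\mathcal R_\alpha(T)\ge(\alpha-\alpha^*)T/2.$$

*Proof.* Take an optimal solution of (3). Since $\mathbf e_M\in\mathcal W$, we have $g_{M-1}+o_{M-1}=g_M$. We may therefore lower $o_M$ to $(1-g_M)/M$ without losing feasibility. Then $g+o\le1$.

Set $h(0,y)=g_y$ and $h(1,y)=g_y+o_y$. By Definition 1, Lemma 3 applies with $q=1$ and $Z=1$. The resulting instance (10) has $\mathrm{OPT}=1$.

A set $A$ of at most $M$ arms has $\bar f_k(A)=g_k$ if it misses $O$. It has $\bar f_k(A)=g_k+k\Delta_k/|A|$ if it contains exactly one member of $O$. So one hidden member changes the credit (1) by either $D_p/M$ or $D_p/M-D_{p'}/(M-1)$. Both are zero, because $p,p'\in\mathcal W$.

Apply Lemma 4 with $v=\alpha^*$, $\xi=0$ and $\beta_1\le M^4/(2N^2)$. ∎

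**Remark 2** (Sharpness)**.** The hard family has $\binom NM$ members, so Assumption 1 holds with $\mathcal E=O(M\log N)$. Fix $M$ and the rule. Then $O(N\log N)$ rounds suffice to approach $\alpha^*$ to any fixed accuracy, while exceeding it takes $\Omega(N^2)$ rounds. Hence $\alpha^*$ is exactly the largest ratio for which a bound of the form in Theorem 1 is possible.

### B. Results on Specific Feedback Rules

Let $\mathcal K=\{k_1<\dots<k_m=M\}\subseteq[M]$ be a set of sub-team sizes. Put $k_0=0$, $d_i=k_i-k_{i-1}$ and
$$\alpha_{\mathcal K}=1-\prod_{i=1}^m\Big(1+\frac{d_i}{M-1}\Big)^{-1}.$$
For $\nu>0$, define $\ell=\ell_{\mathcal K,\nu}$ by $\ell(0)=1$, $\ell(k_i)=\ell(k_{i-1})\,\nu/(\nu+d_i)$, and linear interpolation. Its slope on $[k_{i-1},k_i]$ is $-\ell(k_i)/\nu$. So $\ell$ is decreasing and convex, and
$$\ell(k-1)=(1+1/\nu)\,\ell(k)\qquad\text{for }k\in\mathcal K. \tag{11}$$

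**Corollary 1** (Threshold Values)**.**

1. *If $\mathcal W=\mathrm{span}\{\mathbf e_k:k\in\mathcal K\}$, then $\alpha^*=\alpha_{\mathcal K}$.*
2. *Every rule has $\alpha^*\le1-(1-1/M)^M$, with equality for the geometric semivalue.*
3. *Shapley feedback has $\alpha^*=3M/(5M-2)$.*
4. *Banzhaf feedback has $\alpha^*\ge5/9$.*

The first two rows of Table I are the cases $\mathcal K=\{M\}$, $\{1,M\}$ and $\{M-1,M\}$.

*Proof.* Write $s_k=g_k-g_{k-1}$. Condition 3 of Definition 1 at index $k-1$ reads
$$z\le g_k+(M-1)s_k+M\Delta_k. \tag{12}$$
If we combine these inequalities with weights $w_k$, the last terms sum to $D_p$ with $p_k=Mw_k/k$. This yields certificates. In the other direction, any nondecreasing concave $g\le1$ with $g_0=0$ yields the profile $(1,g,(1-g)/M)$.

*Parts 1 and 2.* Concavity gives $s_{k_i}\le(g_{k_i}-g_{k_{i-1}})/d_i$. With $\rho_i=(M-1)/(M-1+d_i)$, inequality (12) implies
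$$z-g_{k_i}\le\rho_i(z-g_{k_{i-1}})+(1-\rho_i)M\Delta_{k_i}.$$
Iterating gives (4) with $\alpha=\alpha_{\mathcal K}$ and weights $w_{k_i}=(1-\rho_i)\prod_{l>i}\rho_l$.

Conversely, $g=1-\ell_{\mathcal K,M-1}$ has $g_M=\alpha_{\mathcal K}$, and $\Delta_k=0$ on $\mathcal K$ by (11). For $\mathcal K=[M]$ this profile is feasible for every rule. In that case the certificate weights are proportional to the geometric weights.

*Part 3.* Concavity gives $g_k\le g_M-(M-k)s_M$. Take $2/3$ of the average of (12) over $k$, plus $1/3$ of (12) at $k=M$. The terms without $\Delta$ total at most
$$\frac23\Big(g_M-\frac{M-1}2s_M+\frac{M-1}Mg_M\Big)+\frac13\big(g_M+(M-1)s_M\big)=\frac{5M-2}{3M}\,g_M.$$
Rescaling gives the certificate.

Conversely, (2) shows that $\mathcal W$ is spanned by $\mathbf e_M$ and $(1/k)_k$. The equations in (3) are therefore $\Delta_M=0$ and $\sum_k\Delta_k=0$. Both hold for $g_0=0$ and $g_k=(M+2k)/(5M-2)$, $k\ge1$.

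*Part 4.* Let $a=g_M-Ms_M\ge0$. Then $g_k\le a+ks_M$ and $s_k\le g_k/k\le a/k+s_M$. Under the Banzhaf weights, $\mathbb Ek=(M+1)/2$ and $\mathbb E[1/k]\le2/M$. So the Banzhaf average of $g_k+(M-1)s_k$ is at most $3a+\frac32Ms_M$. At $k=M$ the same expression is at most $a+2Ms_M$. Combining these with weights $2/5$ and $3/5$ gives $\frac95g_M$. ∎

**Remark 3** (Explicit Scores)**.** Up to scale, the optimal score under Shapley feedback is twice the arm's Shapley value plus the team reward. If observations are bounded by $M$, the certificates above have $\kappa=O(M)$ for every row of Table I. Theorem 1 then gives regret $O(M^2\sqrt{N\mathcal E\tau}/\delta)$.

Theorem 3 hides one member of $O$ at a time. For the standard rules we can hide a constant fraction of $O$.

**Theorem 4** (Exponential Lower Bounds)**.** *Consider any of the following:*

- *(a) the agent sees $f(A)$ exactly for all $A\subseteq S(t)$ with $|A|\in\mathcal K$, and $\bar\alpha=\alpha_{\mathcal K}$;*
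- *(b) it sees the team reward and independent Bernoulli observations of the Banzhaf values, and $\bar\alpha=5/9$;*
- *(c) it sees the team reward and the Shapley values exactly, and $\bar\alpha=3/5$.*

*Fix $\varepsilon\in(0,1/5]$. Let $M$ be sufficiently large and $N\ge120M/\varepsilon$. For every algorithm, some instance has*
$$\mathcal R_{\bar\alpha+\varepsilon}(T)\ge\varepsilon T/4,$$
*provided $T\le e^{c_0\varepsilon M}$ in (a) and (c), or $T\le e^{c_0\varepsilon^2M}$ in (b). Here $c_0>0$ is an absolute constant.*

*Proof.* Let $q=\lfloor\varepsilon M/22\rfloor$, so that $1\le q\le M/100$. In each case we build a family for Lemma 4 with
$$\mathrm{OPT}\ge1-1/M,\qquad v\le\bar\alpha+10q/M. \tag{13}$$
We will have $\xi=0$ in (a) and (c), and $\xi\le2Me^{-q^2/(2M)}$ in (b). Also
$$\beta_q\le\Big(\frac{eM^2}{(q+1)N}\Big)^{q+1}\le2^{-\varepsilon M/22}.$$
Lemma 4 then gives regret at least $T(\varepsilon/2-T(\beta_q+\xi))$, which proves the theorem.

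*Case (a).* Let $\nu=M-q$ and $\mathcal K'=\{k-r:k\in\mathcal K,\ 0\le r<q\}\cap[M]$. With $\ell=\ell_{\mathcal K',\nu}$, set
$$h(x,y)=1-(1+1/\nu)^{-x}\ell(y),\qquad x\le q.$$
This array is regular, and Lemma 3 applies with $Z=1$. By (11), $h(x,k-x)=1-\ell(k)$ for all $k\in\mathcal K$ and $x\le\min\{q,k\}$. So the feedback is constant when $|S\cap O|\le q$, and $v=1-\ell(M)$.

Passing from $\mathcal K$ to $\mathcal K'$ splits a gap of length $d$ into one gap of length $d-r$ and $r<q$ unit gaps. Their contribution to $-\log\ell(M)$ is
$$\log\Big(1+\frac{d-r}\nu\Big)+r\log\Big(1+\frac1\nu\Big)\le\log\Big(1+\frac d\nu\Big)+\frac{qd}{\nu^2}\le\log\Big(1+\frac d{M-1}\Big)+\frac{2qd}{\nu^2}.$$
Summing over gaps gives $\ell(M)\ge(1-\alpha_{\mathcal K})e^{-8q/M}$. Hence $v\le\alpha_{\mathcal K}+8q/M$.

*Case (b).* Use the family of (a) with $\mathcal K=\{k:|k-M/2|\le q\}\cup\{M\}$. This set has two gaps of length at most $M/2$ and at most $2q$ unit gaps. Thus $1-\alpha_{\mathcal K}\ge\frac49(1-1/M)^{2q+2}$, so $\alpha_{\mathcal K}\le5/9+2q/M$.

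Suppose $|S\cap O|\le q$. A marginal $f(j|A)$ inside $S$ equals its reference value $\ell(|A|)-\ell(|A|+1)$ whenever $|A|$ and $|A|+1$ both lie in $\mathcal K$. By Hoeffding's inequality, the remaining sizes have Banzhaf weight at most $2e^{-q^2/(2M)}$. Marginals lie in $[0,1]$, so summing over the $M$ observations gives the stated bound on $\xi$.

*Case (c).* Shapley values weight all sizes equally, so the hidden arms must cancel across sizes. Put $n=x+y$, $J=\binom M2$ and $W(n)=n(M-n)$. For $x\le q$ define
$$c_r=\frac J{r\binom{M+1}{r+2}},\qquad B(x)=\sum_{r=2}^qc_r\binom xr,$$
$$h(x,y)=Mn+(M-n)x+B(x)W(n).$$
We extend $h$ by Lemma 3 and then add $J\,\mathbb 1\{y\ge1\}$, which preserves regularity.

*Step 1: regularity.* Write $\partial$ for a forward difference. We have $\partial^2B(x)=\sum_rc_r\binom x{r-2}$. Its first term is $c_2=6/((M+1)(M-2))\le6.1/M^2$. The ratio of consecutive nonzero terms is at most
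$$\frac{r(r+3)}{(r+1)(r-1)}\cdot\frac q{M-r-1}\le\frac1{20}.$$
Since $B(0)=B(1)=0$, it follows that
$$0\le\partial^2B\le7/M^2,\qquad0\le\partial B\le7q/M^2,\qquad0\le B\le4q^2/M^2.$$
For $0\le n\le M+q$ we have $|W|\le M^2/4$, $-2M\le\partial W\le M$ and $\partial^2W=-2$.

The first two terms of $h$ equal $2Mx-x^2+(M-x)y$. The product rule for differences now gives
$$\begin{aligned}
\partial_{xx}h&\le-2+7/4+14q/M<0,\\
\partial_{xy}h&\le-1+7q/M<0,\\
\partial_{yy}h&=-2B(x)\le0,\\
\partial_xh&\ge2M-y-4q>0,\\
\partial_yh&\ge M-2q>0.
\end{aligned}$$

Take $Z=2M^2-4qM$. Then $h(q,y)\le h(q,M)\le M(M+q)\le Z$. Concavity in $x$ gives
$$h(q,y)+(M-q)\,\partial_xh(q-1,y)\ge h(0,y)+M\,\partial_xh(q-1,y)\ge Z.$$
So Lemma 3 applies.

*Step 2: exact cancellation.* Consider a set of size $k\in[M]$ with $x\le q$ hidden arms. All its arms are hidden exactly when $\binom xk=1$. Its value is therefore
$$Mk+J+\sum_{r=1}^q\binom xra_r(k),$$
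where
$$a_1(k)=M-k-J\,\mathbb 1\{k=1\},\qquad a_r(k)=c_rk(M-k)-J\,\mathbb 1\{k=r\}\quad(r\ge2).$$
Every $a_r(M)$ is zero. The identities $\sum_{k=1}^M(M-k)=J$ and $\sum_{k=1}^M\binom kr(M-k)=\binom{M+1}{r+2}$ give
$$\sum_{k=1}^M\frac1k\binom kra_r(k)=0\qquad\text{for }1\le r\le q. \tag{14}$$

Now let $A$ have size $m\in\{M-1,M\}$ and contain $x\le q$ hidden arms. The number $x'$ of hidden arms in a uniform $k$-subset of $A$ satisfies
$$\mathbb E\binom{x'}r=\binom xr\binom kr\Big/\binom mr.$$
By (14) and $a_r(M)=0$, the sum $\sum_{k=1}^m\bar f_k(A)/k$ does not depend on $x$. By (2), the Shapley value of $j$ is this sum for $S$ minus this sum for $S-j$. Hence all teams with $|S\cap O|\le q$ have identical Shapley values, and their reward is $M^2+J$.

*Step 3: the gap.* Divide all values by $Z+J$, so that they lie in $[0,1]$. By concavity in $x$, a team with $M-1$ hidden arms has value at least $1-1/M$. Meanwhile
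$$v=\frac{M^2+J}{Z+J}=\frac{3M-1}{5M-8q-1}\le\frac35+\frac qM.$$
This proves (13). ∎

**Remark 4** (Scope)**.** Theorem 4 rules out every regret bound of the form $\mathrm{poly}(M,N)\,T^{1-\Omega(1)}$ at any constant ratio above the last column of Table I. For an arbitrary rule, our converse covers only the quadratic horizon of Theorem 3. The constant $\kappa$ may also be large for an ill-conditioned rule.

## VI. Conclusion & Future Work

We studied constrained combinatorial contextual bandits with submodular team rewards and per-arm credits. One linear program gives the learnable fraction of the optimum. Its dual solution is the score used by Swap-PD, and its primal solution is a hard instance. Contexts, unknown nonlinear costs and anytime constraints with a Slater margin leave this fraction unchanged. The choice of credit moves it between $1/2$ and $1-1/e$.

Two questions remain: 1) whether the exponential lower bound holds at $\alpha^*$ for every feedback rule; and 2) what the thresholds are for non-monotone rewards, where a client can harm its team.
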